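# Learning Across a Task Space Under Assumptions on Performance Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**—Task-space complexity compares tasks only through the returns that policies achieve on them. We prove that such comparisons suffice for learning. In a tabular contextual Markov decision process with adversarial contexts, any finite class $\mathcal F$ that predicts the return of each policy yields regret of order $\sqrt{T\log|\mathcal F|}$, up to logarithms and a polynomial in the size of the process. Nothing else is assumed about how transitions, rewards, or value functions depend on the context. A two-sided form of task-space complexity therefore bounds the cost of learning, while the one-sided form provably does not.

## I. Introduction

A system that meets a new task in every episode must learn from experience gathered on other tasks, so the tasks must have something in common. Guarantees for contextual Markov decision processes (MDPs) place that common structure inside the tasks. They assume that transitions and rewards, or state-wise value functions, depend on the context in a predictable way.

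Cho, Zhang, Du, Dong, and Wu [1] propose to compare tasks from the outside. Their *signed divergence* is the largest drop in return that a policy of a given ensemble suffers when moved from one task to another. Their *task-space complexity* counts the sources needed to cover all tasks within a tolerance. They show that smoothness of performance is strictly weaker than the model smoothness behind the Cover-Rmax algorithm [2]. However, their complexity counts deployed controllers, and their selection procedure trains every candidate first. They give no counterpart to the learning guarantee of [2].

This leaves a basic question: *if tasks are related only through their returns, can they be learned together?* Tasks with identical returns can have unrelated models, so pooling their transitions can erase the information needed to act. The learner may see each task for only one episode, and learning under freely changing transitions takes exponentially many episodes [3]. Using the returns alone leaves a bandit problem with exponentially many arms.

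We answer the question for finite-horizon tabular tasks, with four contributions.

1. **Complexity bounds regret.** Given a cover by $k$ sources with divergence at most $\varepsilon$ in both directions, over all policies, a polynomial-time learner has regret $\mathrm{poly}\cdot\tilde O(\sqrt{kT}+\varepsilon T)$ in $T$ episodes (Theorem 1).
2. **Performance smoothness replaces model smoothness.** Lipschitz returns on a $d$-dimensional context space give the optimal rate $T^{(d+1)/(d+2)}$ (Corollary 1).
3. **Any model of performance suffices.** If a finite class $\mathcal F$ predicts returns within $\varepsilon$, regret $\mathrm{poly}\cdot\tilde O(\sqrt{T\log|\mathcal F|}+\varepsilon T)$ is attainable (Theorem 2). This is the main result. It also handles unknown covers and drifting tasks.
4. **Natural weakenings fail.** Learning can take exponentially long if the divergence is small in only one direction, only over near-optimal policies, or only to a tolerance independent of the number of states (Theorem 3).

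## II. Related Work

**Coverings of Tasks.** Suboptimal covering numbers [4] and task-space complexity [1] measure the size of a controller library. Model-based transfer learning [5] chooses training tasks from a model of performance and trains each one fully. Our learner does not choose its tasks and may never see one twice.

**Learning in Contextual MDPs.** We use the protocol of Modi et al. [2], who assume Lipschitz or linear models. Results with general function classes assume that the dynamics and rewards are realizable, for adversarial contexts [6] and for stochastic ones [7], [8]. Value-based methods require a class containing the optimal value function [9], and value equivalence [10] requires agreement at every state. We constrain only one number per context and policy. Example 1 shows that this determines none of those objects.

**Changing Transitions.** Bounds for non-stationary and corrupted MDPs grow with the variation of the model [11], [12]. The reduction in [11] is phrased through changes in return, but its MDP instances use model variation. Other work competes with the maximin value against an adversary who chooses the model state by state [3], [13]. In Example 1 the model variation can be linear in $T$, and the maximin value is zero although the optimal return is always one.

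**Techniques.** Algorithm 1 builds on policy search by dynamic programming [14], its use for policy covers [15], and action elimination [16]. Its reluctance to leave a default policy is akin to the preference for low-dimensional policies in [17]. Lemma 3 bounds a decision–estimation coefficient [18]. The minimax step that turns this bound into regret is due to [19], [20], and, for aggregated hypotheses, to [21]; we reprove the version we need. The lower bounds use the randomly relabeled lock of [3]. The new ingredients are Lemmas 1–3 and Proposition 1, which make exploration possible when only returns agree.

## III. Preliminaries

The state space $X=X_1\cup\dots\cup X_H$ consists of $H$ disjoint layers and has $n$ states in total. The layer of $x$ is $h_x$. There are $A\ge2$ actions. An MDP $M$ has an initial law on $X_1$, transitions from each layer to the next, and nonnegative, possibly random rewards. The total reward from any state onward is at most 1.

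Let $\Pi$ be the set of deterministic Markov policies. We write $J_M(\pi)$ for the expected return, $Q_M^\pi$ for the action values, $\mu_M(x;\pi)$ for the probability of visiting $x$, and $\Delta_M(\pi)=\max_{\pi'}J_M(\pi')-J_M(\pi)$. The performance difference identity [22] is

$$J_M(\sigma)-J_M(\pi)=\sum_{y\in X}\mu_M(y;\sigma)\big[Q_M^\pi(y,\sigma(y))-Q_M^\pi(y,\pi(y))\big].\tag{1}$$

The policy $\alpha\circ_h\beta$ follows $\alpha$ before layer $h$ and $\beta$ from layer $h$ on. The policy $\beta[y\to a]$ plays $a$ at $y$ and otherwise agrees with $\beta$.

Each context $\theta\in\Theta$ determines an unknown MDP $M(\theta)$, and $J(\theta,\pi)=J_{M(\theta)}(\pi)$. In episode $t$, an adversary who knows the past picks $\theta_t$. The learner sees $\theta_t$, draws $\pi_t\in\Pi$, and observes the visited states and the total reward. For $T\ge2$, its regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T\Delta_{M(\theta_t)}(\pi_t).$$

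The notation $\tilde O$ hides logarithms of $n$, $A$, and $T$.

Given ensembles $\Pi(\theta)\subseteq\Pi$, the signed divergence of [1] is

$$D(\theta;\tilde\theta)=\max_{\pi\in\Pi(\theta)}\big(J(\theta,\pi)-J(\tilde\theta,\pi)\big).$$

The complexity $\mathsf{Comp}_\varepsilon$ is the least number of sources such that each target $\tilde\theta$ has a source $\theta$ with $D(\theta;\tilde\theta)\le\varepsilon$. We take $\Pi(\theta)=\Pi$ except in Theorem 3(c).

**Definition 1 (Two-sided complexity and diameter).** $\mathsf{Comp}^\pm_\varepsilon$ is defined like $\mathsf{Comp}_\varepsilon$, with the added requirement $D(\tilde\theta;\theta)\le\varepsilon$. The *diameter* of a set of MDPs is the supremum of $|J_M(\pi)-J_{M'}(\pi)|$ over its members $M,M'$ and all $\pi\in\Pi$.

A two-sided cover splits $\Theta$ into cells of diameter at most $2\varepsilon$.

**Example 1 (Equal returns, opposite models).** There is one initial state, and the second layer is $\{0,1\}$. In task $b\in\{0,1\}$, action $a\in\{0,1\}$ leads to state $a\oplus b$, and state $z$ pays $z\oplus b$. The return is $a$ in both tasks, so the diameter is zero. Yet the transitions, rewards, and second-layer values are opposite. Averaging the two transition kernels makes the actions indistinguishable. If $b$ is an arbitrary function of $T$ contexts, a class containing every possible model or optimal value function has at least $2^T$ members, while a single function predicts all returns.

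## IV. Learning in a Family of Small Diameter

Throughout this section, $\mathcal M$ is a set of MDPs of diameter at most $\delta$. For the analysis, fix a reference $M_0\in\mathcal M$ and a policy $\pi^*$ that is optimal from every state of $M_0$. The symbols $J$, $Q$, and $\mu$ without subscripts refer to $M_0$.

We describe a deterministic procedure that queries policies in batches. For each query $\pi$ it receives nonnegative numbers $\hat J(\pi)$ and $\hat\mu(x;\pi)$, $x\in X$.

**Definition 2 (Accurate batch).** A batch is *$\eta$-accurate* if there is a finitely supported distribution $\nu$ on $\mathcal M$ such that, for all its queries $\pi$ and all $x$,

$$|\hat J(\pi)-\mathbb E_\nu J_M(\pi)|\le\eta,\qquad|\hat\mu(x;\pi)-\mathbb E_\nu\mu_M(x;\pi)|\le\eta.$$

The mixture $\nu$ may change from batch to batch.

### A. What Returns Reveal About Visits

Define the *stake* of a state and its weighted visit probability by

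$$w(x)=\max_{\beta,a,a'}\big(Q^\beta(x,a)-Q^\beta(x,a')\big),\qquad u(x;\pi)=w(x)\,\mu(x;\pi).$$

Tasks in $\mathcal M$ may visit a state with very different probabilities. If the action at that state matters, however, those probabilities are nearly proportional as functions of the policy.

**Lemma 1 (Proportional visits).** Suppose $\max_\pi u(x;\pi)>2\delta$. For every $\eta$-accurate batch there is $c\ge1$ such that all its queries satisfy

$$|\hat\mu(x;\pi)/c-u(x;\pi)|\le2\delta+\eta.$$

*Proof.* Let $\beta,a,a'$ attain $w(x)$, and put $g_M=Q_M^\beta(x,a)-Q_M^\beta(x,a')\le1$. By (1), for every $\pi$,

$$J_M\big(\pi\circ_{h_x}\beta[x\to a]\big)-J_M\big(\pi\circ_{h_x}\beta[x\to a']\big)=g_M\,\mu_M(x;\pi).$$

Comparing with $M_0$ gives $|g_M\mu_M(x;\pi)-u(x;\pi)|\le2\delta$. Taking $\pi$ with $u(x;\pi)>2\delta$ shows that $g_M>0$. Divide by $g_M$, average over $\nu$, and set $c=\mathbb E_\nu[1/g_M]\ge1$. Then $|\hat\mu(x;\pi)-c\,u(x;\pi)|\le2\delta c+\eta\le(2\delta+\eta)c$. ∎

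The learner knows neither $c$ nor the states to which the lemma applies. At other states the observed visits may be misleading.

### B. Conservative Exploration

A *box* is a product $B=\prod_xB(x)\subseteq\Pi$ of nonempty action sets. Algorithm 1 first finds a policy $\rho_x$ for reaching each state $x$. It departs from a default action only when the evidence is large relative to the scale of the current batch. It then uses these policies to eliminate actions.

---

**Algorithm 1:** $\mathrm{Shrink}(B,\tau)$

1. Fix a default $\pi_0\in B$ and set $\lambda=128n^2\tau$. Once $\rho_z$ has been chosen, write $\rho_{z,a}=\rho_z\circ_{h_z}\pi_0[z\to a]$. Let
$$\Lambda_h=\{\pi_0\}\cup\{\rho_{z,a}:h_z\le h,\ a\in B(z)\}.$$
2. *Exploration.* For each state $x$, in order of increasing layer, set $\beta\leftarrow\pi_0$ and do the following.
   - (a) For $h=h_x-1,\dots,1$:
     - Query the batch $\{\rho\circ_{h+1}\beta:\rho\in\Lambda_h\}$.
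     - Let $s$ be the largest answer $\hat\mu(x;\cdot)$ in the batch, divided by $16n$.
     - For $y\in X_h$ and $a\in B(y)$, let $v(y,a)=\hat\mu(x;\rho_{y,a}\circ_{h+1}\beta)$.
     - At each $y\in X_h$ with $\max_av(y,a)>v(y,\pi_0(y))+s$, change $\beta(y)$ to a maximizer.
   - (b) Query, in one batch, $\beta$ and all policies queried in (a). Let $\rho_x$ maximize $\hat\mu(x;\cdot)$ in this batch.
3. *Elimination.* Set $\beta\leftarrow\pi_0$. For $h=H,\dots,1$:
   - Query the batch of values $v(y,a)=\hat J(\rho_{y,a}\circ_{h+1}\beta)$ for $y\in X_h$ and $a\in B(y)$.
   - For each $y\in X_h$, let $\beta(y)$ maximize $v(y,\cdot)$, and set $B'(y)=\{a\in B(y):v(y,a)\ge v(y,\beta(y))-4n\lambda\}$.
4. Return $B'$.

---

Whatever the answers, all queries lie in $B$, and $B'$ is a box contained in $B$. Step 2 makes at most $2HnA$ queries per state, and Step 3 makes at most $nA$. The total is at most $N$, where from now on

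$$N=3Hn^2A,\qquad C=2^{11}n^4.$$

The policies $\rho_x$ need to compete only with a restricted class. Call $\sigma\in B$ *sparse* if $u(y;\sigma)\ge\lambda$ at every state $y$ with $\sigma(y)\ne\pi_0(y)$.

**Lemma 2 (Coverage of sparse policies).** Let $\tau>0$, and suppose all batches are $\eta$-accurate with $2\delta+\eta\le\tau$. If $\sigma$ is sparse and $u(x;\sigma)\ge\lambda$, then $\mu(x;\sigma)\le2\mu(x;\rho_x)$.

*Proof.* We use induction on $h_x$. Put $U=u(x;\sigma)$, so that $\tau\le U/(128n^2)$ and Lemma 1 applies to $x$. If the batch of Step 2(b) contains a policy with $u(x;\cdot)\ge3U/4$, then $u(x;\rho_x)\ge3U/4-2\tau\ge U/2$, which is the claim. Suppose it contains no such policy. We derive a contradiction.

*Domination.* Fix $h<h_x$. Let $Z$ be the set of states in layers at most $h$ where $\sigma$ differs from $\pi_0$, so $|Z|\le n-1$. Sparsity and the induction hypothesis give $\mu(z;\sigma)\le2\mu(z;\rho_z)$ for $z\in Z$.

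Classify the trajectories of $\sigma$ that reach $y\in X_{h+1}$ by their last state in $Z$. Those with no such state have probability at most $\mu(y;\pi_0)$. Those whose last such state is $z$ follow $\pi_0$ between $z$ and $y$, so their probability is at most

$$\mu(z;\sigma)\Pr(y\mid z,\sigma(z),\text{ then }\pi_0)\le2\mu(y;\rho_{z,\sigma(z)}).$$

Weight these bounds by the probability of reaching $x$ from $y$ and sum. For every $\beta$ we obtain

$$u(x;\sigma\circ_{h+1}\beta)\le2n\max_{\rho\in\Lambda_h}u(x;\rho\circ_{h+1}\beta).\tag{2}$$

*The backward pass.* Let $\beta_h$ be the value of $\beta$ after layer $h$ is processed, with $\beta_{h_x}=\pi_0$. Put $U_h=u(x;\sigma\circ_h\beta_h)$, so $U_{h_x}=U$. We show by downward induction that

$$U_h\ge U-\frac{U}{4n}\sum_{i=h}^{h_x-1}|X_i|.\tag{3}$$

Assume (3) at $h+1$, so that $U_{h+1}\ge3U/4$. By (2) and our supposition, the largest value of $u(x;\cdot)$ in the batch at layer $h$ lies in $[3U/(8n),3U/4]$. Let $c$ be the constant of Lemma 1 for this batch. The largest answer divided by $c$ lies in $[U/(4n),U]$, and hence

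$$2\tau\le\frac sc\le\frac U{16n}.\tag{4}$$

For $y\in X_h$, let $W(y,a)=w(x)\Pr(x\mid y,a,\text{ then }\beta_{h+1})$. The queries defining $v(y,a)$ and $v(y,a')$ differ only at $y$, so

$$\Big|\frac{v(y,a)-v(y,a')}c-\mu(y;\rho_y)\big[W(y,a)-W(y,a')\big]\Big|\le2\tau.\tag{5}$$

Moreover,

$$U_{h+1}-U_h=\sum_{y\in X_h}\mu(y;\sigma)\big[W(y,\sigma(y))-W(y,\beta_h(y))\big].$$

Suppose first that $\sigma(y)=\pi_0(y)$. The term for $y$ vanishes unless the algorithm changed the action at $y$. If it did, the observed gain exceeded $s$, and (4) and (5) force $W(y,\beta_h(y))>W(y,\pi_0(y))$. The term is therefore nonpositive, however poorly $\rho_y$ reaches $y$.

Suppose next that $\sigma(y)\ne\pi_0(y)$. Then $\mu(y;\sigma)\le2\mu(y;\rho_y)$, and the update rule gives $v(y,\sigma(y))-v(y,\beta_h(y))\le s$. By (4) and (5), the term is at most $2(s/c+2\tau)\le U/(4n)$.

This proves (3). At $h=1$ it gives $u(x;\beta_1)\ge3U/4$. Since $\beta_1$ is queried in Step 2(b), this is a contradiction. ∎

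### C. Elimination

**Proposition 1 (Shrinking a box).** Under the hypotheses of Lemma 2, if $\pi^*\in B$, then $\pi^*\in B'$, and $\Delta_M(\pi)\le C\tau$ for all $\pi\in B'$ and $M\in\mathcal M$.

*Proof.* *Pruning.* Given $\pi\in B$, define its *pruning* $\sigma$ layer by layer: $\sigma(y)=\pi(y)$ if $u(y;\sigma)\ge\lambda$, and $\sigma(y)=\pi_0(y)$ otherwise. This is well defined because $u(y;\sigma)$ depends only on earlier layers, and $\sigma$ is sparse. For any policy $\psi$ and $1\le h\le H+1$, apply (1) to $\sigma\circ_h\psi$ and $\pi\circ_h\psi$. Each nonzero term has absolute value at most $u(y;\sigma)<\lambda$. Hence

$$|J(\sigma\circ_h\psi)-J(\pi\circ_h\psi)|\le n\lambda.\tag{6}$$

*The final policy is good after every prefix.* Let $\beta$ be the policy at the end of Step 3, and put $G(y,a)=Q^\beta(y,a)-Q^\beta(y,\beta(y))$. Later layers are already fixed when $y$ is processed, and $|\hat J-J|\le\delta+\eta\le\tau$. Thus, for $a\in B(y)$,

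$$|v(y,a)-v(y,\beta(y))-\mu(y;\rho_y)G(y,a)|\le2\tau.\tag{7}$$

For sparse $\sigma$, each state $y$ is of one of two kinds:

- If $u(y;\sigma)<\lambda$, then $\mu(y;\sigma)|G(y,a)|<\lambda$ for all $a$.
- Otherwise, Lemma 2 gives $\mu(y;\sigma)\le2\mu(y;\rho_y)$.

Since $\beta(y)$ maximizes $v(y,\cdot)$, both cases give $\mu(y;\sigma)G(y,\sigma(y))\le\max\{\lambda,4\tau\}=\lambda$. By (1), $J(\sigma)-J(\sigma\circ_h\beta)\le n\lambda$. Two applications of (6) now give

$$J(\pi)-J(\pi\circ_h\beta)\le3n\lambda\qquad(\pi\in B,\ 1\le h\le H+1).\tag{8}$$

*The optimal policy survives.* Let $y\in X_h$. Apply (8) to $\rho_y\circ_h\pi^*$ at layer $h+1$:

$$\sum_{z\in X_h}\mu(z;\rho_y)\big[Q^{\pi^*}(z,\pi^*(z))-Q^\beta(z,\pi^*(z))\big]\le3n\lambda.$$

All terms are nonnegative, and $Q^\beta(y,\beta(y))\le Q^{\pi^*}(y,\pi^*(y))$. Therefore $\mu(y;\rho_y)G(y,\pi^*(y))\ge-3n\lambda$. By (7), $\pi^*(y)\in B'(y)$.

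*Every survivor is good.* Let $\pi\in B'$ have pruning $\sigma$. At a state of the second kind, $\sigma(y)=\pi(y)\in B'(y)$, so (7) gives

$$-\mu(y;\sigma)G(y,\sigma(y))\le2(4n\lambda+2\tau)\le9n\lambda.$$

The same bound holds at states of the first kind. By (1), $J(\beta)-J(\sigma)\le9n^2\lambda$. Adding (8) for $\pi^*$ with $h=1$, and (6) with $h=H+1$, gives

$$J(\pi^*)-J(\pi)\le13n^2\lambda=1664n^4\tau.$$

Passing from $M_0$ to any $M\in\mathcal M$ adds at most $2\delta\le\tau$. ∎

We run Algorithm 1 in *phases*:

$$B_0=\Pi,\qquad B_\ell=\mathrm{Shrink}(B_{\ell-1},\tau_\ell),\qquad\tau_\ell=2^{-\ell}/C.$$

Call phase $\ell$ *sound* if $\delta\le\tau_\ell/4$ and all its batches are $(\tau_\ell/2)$-accurate. Suppose phases $1,\dots,j-1$ are sound. The boxes are nested whatever happens later, so Proposition 1 gives

$$\Delta_M(\pi)\le\max\{2^{1-\ell},2^{1-j}\}\qquad(\ell\ge1,\ \pi\in B_{\ell-1},\ M\in\mathcal M).\tag{9}$$

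Note also that $\delta>\tau_j/4$ implies $2^{1-j}<8C\delta$.

## V. Regret and Task-Space Complexity

### A. Known Covers

**Theorem 1 (Regret from a cover).** Suppose $\Theta$ is partitioned into $k$ cells of diameter at most $\delta$, and the learner can tell the cell of each context. There is a learner that does not know $\delta$, runs in time polynomial in $n$, $A$, and $T$, and with probability at least $1-1/T$ satisfies

$$\mathrm{Reg}_T\le\tilde O\big(n^5\sqrt{HAkT}\big)+O(n^4\delta T).$$

In particular, a minimal two-sided cover gives this bound with $k=\mathsf{Comp}^\pm_\varepsilon$ and $\delta=2\varepsilon$.

*Proof.* Run the phases separately in each cell, with $\mathcal M$ the set of its tasks. Put $\iota=\log(2N(n+1)T^2)$. To answer a batch of $b$ queries in phase $\ell$, set $\eta=\tau_\ell/2$ and use the next $m=\lceil3b\iota/\eta^2\rceil$ episodes in that cell. In each of them, play a uniformly random query. For a query $\pi$ and a statistic $Y_t\in[0,1]$, either the total reward or a visit indicator, answer

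$$\frac bm\sum_t\mathbf 1\{\pi_t=\pi\}\,Y_t.$$

Given the past and $\theta_t$, the mean of $b\mathbf 1\{\pi_t=\pi\}Y_t$ is the mean of the statistic under $\pi$ in $M(\theta_t)$. The centered terms are bounded by $b$ and have conditional variance at most $b$. Freedman's inequality [23] bounds the probability that their average exceeds $\eta$ in absolute value by $2\exp(-m\eta^2/(3b))\le2e^{-\iota}$. At most $T$ batches are started. By a union bound, with probability at least $1-1/T$ every completed batch is $\eta$-accurate, with $\nu$ the empirical distribution of its tasks.

On this event, (9) bounds the regret of an episode in phase $\ell$ by $2^{1-\ell}+8C\delta$. Phase $\ell$ lasts at most $E4^\ell$ episodes, where $E=16NC^2\iota$. If the $i$-th episode of a cell lies in phase $\ell$, then $i\le E4^{\ell+1}$, so $2^{1-\ell}\le4\sqrt{E/i}$. Summing within cells and applying Cauchy–Schwarz across cells gives $\mathrm{Reg}_T\le8\sqrt{EkT}+8C\delta T$. ∎

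The dependence on $k$ and $T$ is optimal up to logarithms. For $T\ge k$, a family of $k$ unrelated two-armed bandits forces regret $\Omega(\sqrt{kT})$ [24].

**Corollary 1 (Performance smoothness suffices).** Let $\Theta\subseteq[0,1]^d$ with $d$ fixed. Suppose $D(\theta;\tilde\theta)\le L\|\theta-\tilde\theta\|_2$ for all pairs of contexts and a known $L>0$. Then there is a learner with

$$\mathbb E\,\mathrm{Reg}_T\le\tilde O\Big(n^5\sqrt{HA}\,\big(\sqrt T+L^{\frac d{d+2}}T^{\frac{d+1}{d+2}}\big)\Big).$$

*Proof.* Partition the cube into $m^d$ equal cubes, with $m=\lceil(L^2T)^{1/(d+2)}\rceil$. The hypothesis holds for both orders of each pair, so the cells have diameter at most $L\sqrt d/m$. Apply Theorem 1. ∎

The exponent is optimal already for $H=1$, where the problem is a Lipschitz contextual bandit [25]. Assuming a Lipschitz model, as in [2], therefore cannot improve it.

### B. Arbitrary Models of Performance

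We now drop the cover. Replace the total reward by a random bit with the same conditional mean. The observation $o$, consisting of the visited states and this bit, then ranges over a finite set. Write $P_M(\pi)$ for its law, and $P_\nu(\pi)=\mathbb E_\nu P_M(\pi)$.

The next lemma shows that, for any forecast of the observations, one can act so as to incur little regret or else gather evidence against the forecast.

**Lemma 3 (Regret or evidence).** Let $K\ge1$ be an integer and $\gamma=8NC^22^K$. For every map $\bar P$ from policies to observation laws, there is a distribution $p$ on $\Pi$ with the following property. For every $\delta\ge0$, every set $\mathcal M$ of diameter at most $\delta$, every finitely supported $\nu$ on $\mathcal M$, and every $M\in\mathcal M$,

$$\mathbb E_{\pi\sim p}\Delta_M(\pi)\le(K+1)2^{-K}+8C\delta+\gamma\,\mathbb E_{\pi\sim p}\mathrm{KL}\big(P_\nu(\pi)\,\|\,\bar P(\pi)\big).$$

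*Proof.* Run $K$ phases, answering each query with the exact expectations under $\bar P$. Spread mass $2^{\ell-K-1}$ uniformly over the queries of phase $\ell$, and put the remaining mass $2^{-K}$ on a policy in $B_K$. This defines $p$ from $\bar P$ alone.

Given $\mathcal M$ and $\nu$, let $j$ be the first phase in which either $\delta>\tau_j/4$ or some answer differs from the corresponding expectation under $P_\nu$ by more than $\tau_j/2$. Set $j=K+1$ if there is no such phase. Earlier phases are sound, so (9) gives

$$\mathbb E_p\Delta_M(\pi)\le\sum_{\ell=1}^K2^{\ell-K-1}2^{1-\ell}+2^{1-j}=K2^{-K}+2^{1-j}.$$

If $j=K+1$, the last term is $2^{-K}$. If $\delta>\tau_j/4$, it is less than $8C\delta$. Otherwise, for some query of mass at least $2^{j-K-1}/N$, the two observation laws are more than $\tau_j/2$ apart in total variation. Pinsker's inequality then gives

$$\gamma\,\mathbb E_p\mathrm{KL}\ge8NC^22^K\cdot\frac{2^{j-K-1}}N\cdot\frac{\tau_j^2}2=2^{1-j}.\qquad∎$$

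**Theorem 2 (Predicting returns suffices).** Let $\mathcal F$ be a finite class of functions $\Theta\times\Pi\to[0,1]$. There is a learner such that, for every contextual MDP and every adversary,

$$\mathbb E\,\mathrm{Reg}_T\le\tilde O\Big(n^5\sqrt{HAT\log(2|\mathcal F|)}\Big)+O(n^4\varepsilon T),$$

where

$$\varepsilon=\min_{f\in\mathcal F}\ \sup_{\theta,\pi}|f(\theta,\pi)-J(\theta,\pi)|.$$

The learner does not need to know $\varepsilon$.

*Proof.* Round all predictions to multiples of $1/T$. This adds $O(n^4)$ to the bound. It also makes the learner below depend on the context through finitely many cases, so no measurability question arises.

A *hypothesis* is a pair $i=(f,j)$ in $I=\mathcal F\times\{0,\dots,\lceil\log_2T\rceil\}$. Let

$$\mathcal M_i(\theta)=\Big\{M:\max_\pi|J_M(\pi)-f(\theta,\pi)|\le2^{-j}\Big\}.$$

This set has diameter at most $2^{1-j}$. Fix $K$ and $\gamma$ as in Lemma 3, and put $b_i=(K+1)2^{-K}+16C2^{-j}$.

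*One episode.* Fix $\theta$ and a distribution $q$ on $I$ with full support. We claim that there are a distribution $p$ on $\Pi$ and full-support distributions $q'(\cdot\mid\pi,o)$ on $I$ such that, for all $i$ and all $M\in\mathcal M_i(\theta)$,

$$\mathbb E_{\pi\sim p,\ o\sim P_M(\pi)}\Big[\Delta_M(\pi)-\gamma\log\frac{q'(i\mid\pi,o)}{q(i)}\Big]-b_i\le\frac\gamma T.\tag{10}$$

Put $\kappa=1/(T+1)$. Use the variables $p$ and $z(\pi,o,i)=p(\pi)q'(i\mid\pi,o)$, subject to

$$\sum_iz(\pi,o,i)=p(\pi),\qquad z(\pi,o,i)\ge\kappa\,p(\pi)q(i).$$

This domain is compact and convex. The left side of (10) is convex on it, because $(p,z)\mapsto p\log(p/z)$ is convex. It is continuous, because the logarithms are bounded; terms with $p(\pi)=0$ are zero.

Average the left side over a finitely supported distribution $\nu$ on pairs $(i,M)$ with $M\in\mathcal M_i(\theta)$. The result is affine in $\nu$. For a function that is convex and continuous on a compact convex set and affine in its other argument, the minimum and supremum can be exchanged [26]. It thus suffices to satisfy the averaged inequality for each fixed $\nu$.

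Let $\nu_i$ be the law of $M$ given $i$, let $\bar\nu$ be the marginal of $i$, and let $\bar P=\mathbb E_\nu P_M$. Take $p$ from Lemma 3. Let $q'$ be $(1-\kappa)$ times the posterior of $i$ given $(\pi,o)$, plus $\kappa q$; the posterior is arbitrary on null observations. Bayes' rule gives

$$\mathbb E\log\frac{q'(i\mid\pi,o)}{q(i)}\ge\log(1-\kappa)+\mathrm{KL}(\bar\nu\|q)+\mathbb E_{i\sim\bar\nu}\mathbb E_{\pi\sim p}\mathrm{KL}\big(P_{\nu_i}(\pi)\,\|\,\bar P(\pi)\big).$$

Here $\log(1-\kappa)\ge-1/T$ and $\mathrm{KL}(\bar\nu\|q)\ge0$. Applying Lemma 3 to each $\mathcal M_i(\theta)$ and $\nu_i$ proves the averaged inequality, and hence (10).

*All episodes.* Start with $q_1$ uniform. In episode $t$, take $p$ and $q'$ from (10) for $(\theta_t,q_t)$, draw $\pi_t\sim p$, and set $q_{t+1}=q'(\cdot\mid\pi_t,o_t)$.

Some hypothesis $i=(f,j)$ satisfies $M(\theta)\in\mathcal M_i(\theta)$ for all $\theta$ and has $2^{-j}\le2\varepsilon+1/T$. Sum (10) over episodes for this $i$. The logarithms telescope to at most $\log|I|$, so

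$$\mathbb E\,\mathrm{Reg}_T\le T(K+1)2^{-K}+8\Gamma2^K+32C\varepsilon T+16C,$$

where $\Gamma=NC^2(1+\log|I|)$. If $T\le\Gamma$, the theorem follows from $\mathrm{Reg}_T\le T\le\sqrt{\Gamma T}$. Otherwise take $K=\lceil\frac12\log_2(T/\Gamma)\rceil$. The first two terms are then $O(\sqrt{\Gamma T}\log T)$, and $NC^2=O(HAn^{10})$. ∎

**Corollary 2 (Unknown covers and drift).**

(a) Let $\mathcal G$ be a known finite class of maps $\Theta\to\{1,\dots,k\}$. Suppose the cells of some unknown member have diameter at most $\delta$. Then there is a learner with

$$\mathbb E\,\mathrm{Reg}_T\le\mathrm{poly}(n,A)\cdot\tilde O\big(\sqrt{(k+\log|\mathcal G|)T}+\delta T\big).$$

(b) Let $M_1,\dots,M_T$ be a fixed unknown sequence with $\sum_{t<T}\max_\pi|J_{M_{t+1}}(\pi)-J_{M_t}(\pi)|\le V$, for a known $V\le T$. Then there is a learner with

$$\mathbb E\,\mathrm{Reg}_T\le\mathrm{poly}(n,A)\cdot\tilde O\big(\sqrt T+V^{1/3}T^{2/3}\big).$$

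*Proof.* (a) The function $J_M$ is determined by at most $3n^2A$ numbers in $[0,1]$: initial probabilities, transition probabilities, and mean rewards. If these differ by at most $s$ between two MDPs, backward induction shows that the returns differ by at most $3n^2s$. So the functions $J_M$ have a $1/T$-net in the supremum norm whose size has logarithm $O(n^2A\log(nT))$.

Let $\mathcal F$ consist of the functions $(\theta,\pi)\mapsto\phi_{g(\theta)}(\pi)$, with $g\in\mathcal G$ and $\phi_1,\dots,\phi_k$ in the net. Theorem 2 applies with $\varepsilon\le\delta+1/T$.

(b) Use $t$ as the context. Cutting by cumulative variation gives at most $k$ intervals of diameter at most $V/k$. Apply (a) to the at most $(T+1)^k$ nondecreasing maps, with $k=1+\lfloor(V^2T)^{1/3}\rfloor$. ∎

## VI. Limits of Performance-Based Learning

Theorem 1 needs a divergence bound that is two-sided, is inversely polynomial in $n$, and covers poor policies as well as good ones. None of these three requirements can be dropped.

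**Theorem 3 (Exponential lower bounds).** Let $A=2$, $\Theta=\{0,\dots,T\}$, and $\theta_t=t$. In each case below, every learner has $\mathbb E\,\mathrm{Reg}_T\ge T/16$ on some contextual MDP with the stated property.

(a) *One direction.* Let $T\le\frac12(4/3)^H$. There are two states per layer, and $D(0;\theta)\le0$ for all $\theta$. Thus $\mathsf{Comp}_\varepsilon=1$ for every $\varepsilon>0$.

(b) *Coarse tolerance.* Let $T\le2^{H-1}$ and $S\ge2$. There are $S$ states per layer, and the task space has diameter at most $H/(S-1)$.

(c) *Near-optimal ensembles.* Let $H=m^2+1$ and $T\le2^{m-5}$. There are $O(m)$ states per layer. If $\Pi(\theta)$ consists of all policies within $1/(256H)$ of optimal for $\theta$, then $D\equiv0$.

*Proof.* We draw the instance at random and bound the average regret. Let $\omega$ be a uniform binary string shared by all tasks. An action in layer $h$ is *correct* if it equals $\omega_h$.

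*(a) and (b).* Label each layer by $1,\dots,S$, and declare $r$ of the labels *checked*. In each task $t\ge1$ and each layer, one label is *dead*, chosen uniformly and independently. The other labels are live. The process starts at a uniform live label.

A step fails if the state is dead, or if its label is checked and the action is incorrect. A failed step leads to the next dead label, and any other step leads to a uniform live label. The reward is 1 if the last step does not fail, and 0 otherwise. The optimal return is 1.

The dead labels are fresh in every episode, so each observed label is uniform given the past, whether it is live or dead. The learner therefore sees independent uniform labels, and is rewarded exactly when it acts correctly at all checked ones.

Couple this with a process that has the same labels and never pays. There the transcript is independent of $\omega$, so each episode meets the condition for a reward with probability $\chi=(1-r/(2S))^H$. The two processes agree until this first happens. The expected total reward is thus at most $T^2\chi$, and the regret is at least $T/2$ when $T\chi\le1/2$.

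For (a), take $S=2$ and check only label 1, so $\chi=(3/4)^H$. In task 0, let label 2 be dead in every layer. A policy has return 1 in task 0 if it is correct at label 1 in every layer, and return 0 otherwise. Policies of the first kind have return 1 in every task. Hence $D(0;\theta)\le0$.

For (b), check all labels, so $\chi=2^{-H}$, and draw task 0 like the others. The return is the product over layers of the fraction of live labels at which the policy is correct. Changing a dead label changes its factor by at most $1/(S-1)$, which gives the diameter bound.

*(c)* Divide the first $m^2$ layers into $m$ blocks of length $m$. Each of these layers has two *active* states, one good and one bad. Their labels are assigned by an independent fair coin in every layer and task. The final layer has the states WIN and LOSE, which pay 1 and 0. Jumps between layers pass through waiting states that record the destination and at which actions have no effect.

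The process starts at a uniform active state of the first layer. At an active state of block $j$, it moves as follows.

- With probability $1/(2m)$ it *exits* to the first layer of block $j+1$, entering the good state exactly when the action was correct. From block $m$, an exit leads to WIN if the action was correct and to LOSE otherwise.
- Otherwise it continues, and its new status is good exactly when it was good and the action was correct.
- If it completes the block without exiting, bad status leads to LOSE. Good status leads to WIN when $j\ge2$. When $j=1$, it leads to WIN with probability $1/2$, and otherwise to a uniform one of the $2(m-1)$ entry states of the later blocks.

A block is completed without an exit with probability at least $1/2$. The always-correct policy therefore has return at least $1/8$, and it visits every active state with probability at least $1/(32m)$.

Under this policy, a good state is worth at least as much as the bad state of its layer. At the entry of a block the difference is at least $1/4$. An incorrect action thus has advantage at most $-1/(8m)$ at every active state. By (1), applied at its first erring layer, a policy that errs at any active state loses at least $1/(256m^2)>1/(256H)$. So in every task, $\Pi(\theta)$ consists exactly of the policies that are correct at all active states. Their return does not depend on the labels, and $D\equiv0$.

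For the regret, couple with a process in which every completed block, and every exit from block $m$, leads to LOSE. Its transcript is independent of $\omega$, because the labels are fresh fair coins. The two processes can first differ only if the learner exits from all $m$ blocks or plays all $m$ actions of its completed block correctly. In the coupled process, each event has probability at most $2^{-m}$ per episode. The expected total reward is therefore at most $2T^22^{-m}\le T/16$, and the regret is at least $T/8-T/16$. ∎

**Remark 1 (Amplification of the tolerance).** In (b), take $T=S^a$ for a large constant $a$, and $H=\lceil\log_2(2T)\rceil$. A term $\mathrm{poly}(n)\,\tilde O(\sqrt T)$ is then $o(T)$. In any bound of the form of Theorem 1, the coefficient of $\delta T$ must therefore be $\Omega(n/\log^2n)$. We obtain $O(n^4)$.

## VII. Conclusion

In tabular contextual MDPs, being able to predict the returns of policies is enough to learn with $\sqrt T$ regret and polynomial dependence on the size of the MDP. Two-sided task-space complexity accordingly bounds the cost of learning, and performance smoothness gives the same optimal exponent as model smoothness. One-sided complexity, and complexity over near-optimal ensembles, can equal one on task spaces that take exponentially long to learn.

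Three questions remain open. The powers of $n$ in our bounds are unlikely to be sharp. The learner of Theorem 2, unlike that of Theorem 1, solves an exponentially large convex program. Finally, Theorem 3(c) does not settle ensembles that contain all policies within a fixed constant of optimal.
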